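\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\renewcommand\P{\mathbb{P}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\VS}{\mathsf{VS}}
\newcommand{\Er}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{One Integration by Parts Gives the Test Error Distribution\\ of Interpolating Classifiers on Equicorrelated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent One way to study generalization in over-parameterized models is to draw a classifier at random from those that fit the training data, and to ask for the distribution of its test error. For $n$ training points with common correlation $\rho$, Theisen, Klusowski and Mahoney showed that this distribution is asymptotically a rescaled gamma law, with critical value $\varepsilon^*=(1-\rho)/(n\rho)$. Their proof evaluates a Gaussian orthant probability asymptotically. We give a simpler proof, in which that probability is never estimated. A single integration by parts yields an exact identity for the \emph{mean} test error. The critical value then follows from Markov's inequality, and the gamma law from a telescoping product. The same identity gives a tail bound valid for every $n$ and $\rho$.
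\end{abstract}

\section{Introduction}

An over-parameterized model can fit a training set in many ways, and the worst of these may say little about the rest. The statistical mechanics of learning therefore studies a classifier drawn at random from the set of interpolators \cite{EV01}. Theisen, Klusowski and Mahoney \cite{TKM21} computed the test error distribution of such a classifier on several datasets, and observed that it concentrates. Their main theorem (Theorem~2 of \cite{TKM21}) identifies the distribution when the data are equicorrelated. More recently, Chen and El Alaoui \cite{CE26} proved concentration for Gaussian mixture and logistic data, when the number of samples is a small multiple of the dimension. Those are different models, and we know of no second proof of the equicorrelated theorem.

The difficulty in that theorem is that one conditions on a rare event, namely that $n$ equicorrelated Gaussian variables are all positive. The probability of this event has its own line of work. It is classically written as a one-dimensional integral \cite{DS55,Ste62}, which was evaluated asymptotically in \cite{RR01} and bounded up to logarithmic factors in \cite{PSZ20}. The proof in \cite{TKM21} also evaluates this integral. It changes variables through the normal quantile function, combines asymptotic expansions of that function and of Mills' ratio, and passes to the limit under the integral sign. The last step needs care, since the expansions are valid only near one end of the range of integration. The resulting constants and powers of $\log n$ then cancel in the conditional probability.

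In this paper, we work under the conditional law from the start, and study only the mean test error $e_n$ as a function of $n$. The proof consists of three observations:
\begin{enumerate}[nosep]
\item The mean satisfies an exact identity: $(n+2)e_n$ is the conditional expectation of a bounded function that does not depend on $n$.
\item The identity determines its own limit: boundedness gives $e_n\to0$, and putting this back into the identity gives $ne_n\to(1-\rho)/\rho$.
\item The means determine the distribution: the product of $1-e_j$ over $n\le j<(1+\lambda)n$ is, up to rounding, a Laplace transform, and it converges to that of a gamma law.
\end{enumerate}

These steps adapt several known ideas. The integration by parts uses the weight $t(1-t)$ from the Stein operator of the beta distribution \cite{GR13,Dob15}. Writing a learning curve as a ratio of successive version space volumes is standard \cite{SSSD90,HKS94}. Passing from successive ratios to a power law is a basic device for regularly varying sequences \cite{GS73}, and applying the continuity theorem to a ratio of Laplace transforms follows Feller's treatment of Tauberian theorems \cite[XIII.5]{Fel71}. Our contribution is the identity for this model and the resulting proof. Apart from elementary probability, the only result we quote is the continuity theorem.

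In Section~\ref{sec:setup}, we recall the model. In Section~\ref{sec:results}, we state the results, and in Section~\ref{sec:discussion} we discuss their scope. The proofs are in the appendix.

\section{Test Errors of Interpolating Classifiers on Equicorrelated Data}
\label{sec:setup}

\subsection{Notation and Setup}

We use the model of \cite{TKM21}. A classifier has the form $\operatorname{sign}(\wb^\top\psi(\xb))$, where $\psi$ is a feature map with unit-norm values and $\wb$ is standard Gaussian under $\P$. The training and testing points $(\xb_i,y_i)$, with $y_i\in\{-1,1\}$, are \emph{equicorrelated} with parameter $\rho\in(0,1]$ if
\begin{equation}\label{eq:cor}
y_iy_j\,\psi(\xb_i)^\top\psi(\xb_j)=\rho\qquad\text{for all } i\ne j.
\end{equation}
The margins $\zeta_i=y_i\wb^\top\psi(\xb_i)$ are then jointly Gaussian, with mean $0$, variance $1$ and correlation $\rho$. Only their joint law matters, so we take
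\[
\zeta_i=\sqrt{\rho}\,Z+\sqrt{1-\rho}\,Z_i,\qquad i=1,2,\dots,
\]
with $Z,Z_1,Z_2,\dots$ independent standard normal variables. The first $n$ points form the training set $S_n$, and the \emph{version space} is the event $\VS(S_n)=\{\zeta_1\ge0,\dots,\zeta_n\ge0\}$. As in the proof of Theorem~2 of \cite{TKM21}, the population test error is the almost sure limit
\[
\Er=\lim_{m\to\infty}\frac1m\sum_{h=1}^m\mathbf{1}(\zeta_{n+h}<0).
\]

\begin{definition}
Let $\P_n$ and $\E_n$ denote probability and expectation conditional on $\VS(S_n)$. The test error distribution and the learning curve are
\[
R_n(\varepsilon)=\P_n(\Er\le\varepsilon)\qquad\text{and}\qquad e_n=\E_n[\Er].
\]
\end{definition}

Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, $a_n\sim b_n$ means $a_n/b_n\to1$, and
\[
k=\frac{1-\rho}{\rho}.
\]
In a limit ``as $n\rho\to\infty$'', we allow $\rho$ to depend on $n$.

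\subsection{Reduction to One Dimension}

The following reduction is classical \cite{DS55,Ste62}, and is also the starting point of \cite{TKM21}. Suppose $\rho<1$ and put $X=Z/\sqrt{k}$. Then $X$ has density proportional to $\varphi^k$, and $\zeta_i=\sqrt{1-\rho}\,(X+Z_i)$. Given $X$, the events $\{\zeta_i\ge0\}$ are therefore independent, each with probability $\Phi(X)$. By the law of large numbers and Bayes' rule,
\begin{equation}\label{eq:posterior}
\Er=1-\Phi(X),\qquad \P_n(X\in dx)=\frac{\varphi(x)^k\,\Phi(x)^n}{I_n}\,dx,\qquad\text{where } I_n=\int_{\R}\varphi^k\Phi^n .
\end{equation}
The same conditional independence shows that $e_n=\P_n(\zeta_{n+1}<0)$, the probability of misclassifying one new point.

\section{From the Learning Curve to the Distribution of Test Errors}
\label{sec:results}

We begin with the learning curve. The following statement contains Theorem~1 of \cite{TKM21}, which asserts that $1-e_n\sim1-(1-\rho)/(n\rho)$.

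\begin{theorem}\label{thm:mean}
Assume \eqref{eq:cor}. Then $e_n\le 2/(n\rho)$ for all $n\ge1$ and $\rho\in(0,1]$. Moreover, as $n\rho\to\infty$,
\[
e_n=\frac{1-\rho+o(1)}{n\rho}.
\]
\end{theorem}

Both claims are read off from one identity.

\begin{lemma}\label{lem:identity}
The function $r(x)=x\,\Phi(x)(1-\Phi(x))/\varphi(x)$ satisfies $|r|\le1$, and $r(x)\to1$ as $x\to+\infty$. For all $n\ge0$ and $\rho\in(0,1)$,
\begin{equation}\label{eq:identity}
(n+2)\,e_n=1+(k-1)\,\E_n[r(X)].
\end{equation}
\end{lemma}

When $\rho=1/2$, we have $k=1$, and \eqref{eq:identity} is Laplace's rule of succession $e_n=1/(n+2)$. In general, the identity corrects that rule by a bounded term.

To state the main theorem, we recall the notion of a critical value used in \cite{TKM21}.

\begin{definition}
A sequence $\varepsilon^*=\varepsilon^*_n$ is a critical value if, for every $c>0$, we have $R_n(\varepsilon^*+c)\to1$, and $R_n(\varepsilon^*-c)=0$ for all large $n$.
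\end{definition}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:cor}, and let $U$ have the gamma distribution with shape $(1-\rho)/\rho$ and scale $1$ (with $U=0$ if $\rho=1$).
\begin{enumerate}[label=(\roman*)]
\item As $n\rho\to\infty$, for every $\varepsilon>0$,
\begin{equation}\label{eq:main}
R_n(\varepsilon)\sim\P(U\le n\varepsilon),
\end{equation}
and $\varepsilon^*=(1-\rho)/(n\rho)$ is a critical value. In \eqref{eq:main}, $\varepsilon$ may also depend on $n$, provided $n\rho\varepsilon\to\infty$.
\item If $\rho$ is fixed, then as $n\to\infty$,
\begin{equation}\label{eq:uniform}
\sup_{\varepsilon\in\R}\big|R_n(\varepsilon)-\P(U\le n\varepsilon)\big|\to0,
\end{equation}
and \eqref{eq:main} holds uniformly over $\varepsilon\ge\delta/n$, for every $\delta>0$.
\end{enumerate}
\end{theorem}

Theorem~2 of \cite{TKM21} is stated as $n\rho\to\infty$, in a model introduced with $\rho$ fixed, and it does not specify how $\varepsilon$ may depend on $n$. Part (i) is that statement for each $\varepsilon$, along any sequence of correlations with $n\rho\to\infty$. Part (ii) covers the scale $\varepsilon\asymp1/n$, where the shape of the gamma law is visible. One cannot go further and let $\varepsilon$ and $\rho$ vary freely: Appendix~\ref{app:limits} shows that (ii) becomes false if either of its restrictions is removed.

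The link between the two theorems is the formula
\begin{equation}\label{eq:telescope}
\E_n\big[(1-\Er)^m\big]=\prod_{j=n}^{n+m-1}(1-e_j).
\end{equation}
Each side is the probability that an interpolator of $S_n$ also classifies the next $m$ points correctly. For $m\approx\lambda n$, the left side plays the role of the Laplace transform of $n\Er$, and Theorem~\ref{thm:mean} evaluates the right side.

\section{Discussion and Conclusion}
\label{sec:discussion}

We have derived the gamma law and the critical value of \cite{TKM21} from an identity for the mean test error. The argument uses no quantile function and no asymptotic expansion, and it neither needs nor recovers the orthant probability formula of \cite{TKM21}. The passage to the limit under the integral sign is replaced by the convergence of $\E_n[r(X)]$ for one bounded function $r$. We close with two possible extensions.

\textbf{Other exchangeable models.}
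The Gaussian assumption is needed only for Theorem~\ref{thm:mean}. Formula \eqref{eq:telescope} holds whenever mistakes are independent given the error rate $\Er$. In any such model, our argument turns a learning curve $e_n\sim k/n$, with $k>0$, into a gamma limit of shape $k$ for $n\Er$.

\textbf{Vanishing correlation.}
The gamma approximation is uniform in $\varepsilon$ for fixed $\rho$, but not for $\rho$ of order $n^{-3/4}$. We have not determined how quickly $\rho$ may tend to zero while \eqref{eq:uniform} remains true.

\appendix

\section{Technical Results}

\subsection{Proofs of Lemma \ref{lem:identity} and Theorems \ref{thm:mean} and \ref{thm:main}}

If $\rho=1$, all margins coincide, so $\Er=0$ on $\VS(S_n)$ and both theorems are immediate. We therefore assume $\rho<1$, that is, $k>0$.

\begin{proof}[Proof of Lemma \ref{lem:identity}]
For $x>0$, substituting $y=x+s/x$ in $1-\Phi(x)=\int_x^\infty\varphi(y)\,dy$ gives
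\[
r(x)=\Phi(x)\int_0^\infty e^{-s-s^2/(2x^2)}\,ds,
\]
which is positive and increases to $1$ as $x\to\infty$. Since $r$ is odd, $|r|\le1$.

Let $G=\varphi^{k-1}\Phi^{n+1}(1-\Phi)$. For $x\neq0$ we have $G(x)=\varphi(x)^k\Phi(x)^n\,r(x)/x$, so $G$ vanishes at $\pm\infty$. Using $\varphi'(x)=-x\varphi(x)$,
\[
G'=\varphi^k\Phi^n\big[(n+2)(1-\Phi)-1-(k-1)r\big].
\]
Integrate over $\R$ and divide by $I_n$. By \eqref{eq:posterior}, the result is \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Multiplying \eqref{eq:identity} by $\rho$ gives
\begin{equation}\label{eq:scaled}
(n+2)\rho\,e_n=\rho+(1-2\rho)\,\E_n[r(X)].
\end{equation}
The right side is at most $2$, so $e_n\le2/(n\rho)$. Now let $n\rho\to\infty$. For each fixed $x$, Markov's inequality gives
\[
\P_n(X\le x)=\P_n\big(\Er\ge1-\Phi(x)\big)\le\frac{e_n}{1-\Phi(x)}\to0 .
\]
Since $r$ is bounded and tends to $1$ at $+\infty$, it follows that $\E_n[r(X)]\to1$. The right side of \eqref{eq:scaled} is thus $1-\rho+o(1)$, and $n/(n+2)\to1$.
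\end{proof}

We use the continuity theorem in the following form \cite[XIII.1, Theorem~2]{Fel71}: if $T_n$ and $U$ are nonnegative random variables and $\E[e^{-\lambda T_n}]\to\E[e^{-\lambda U}]$ for every $\lambda>0$, then $T_n$ converges to $U$ in distribution.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) By Markov's inequality, Theorem~\ref{thm:mean}, and $\E[U]=k\le1/\rho$, for all $n\ge1$ and $\varepsilon>0$,
\[
1-R_n(\varepsilon)\le\frac{2}{n\rho\varepsilon},\qquad 1-\P(U\le n\varepsilon)\le\frac{1}{n\rho\varepsilon}.
\]
Hence both sides of \eqref{eq:main} tend to $1$ when $n\rho\varepsilon\to\infty$. In particular, $R_n(\varepsilon^*+c)\ge R_n(c)\to1$ for each $c>0$. Since $\varepsilon^*\to0$, eventually $\varepsilon^*-c<0$, and then $R_n(\varepsilon^*-c)=0$.

(ii) By \eqref{eq:posterior}, $\E_n[(1-\Er)^m]=I_{n+m}/I_n$. The case $m=1$ reads $I_{j+1}/I_j=1-e_j$, and multiplying these ratios proves \eqref{eq:telescope}. For fixed $\rho$, Theorem~\ref{thm:mean} gives $\log(1-e_j)=-(k+o(1))/j$ as $j\to\infty$. So if $m/n\to\lambda>0$, then
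\[
\E_n\big[(1-\Er)^m\big]=\exp\Big(-(k+o(1))\sum_{j=n}^{n+m-1}\frac1j\Big)\to(1+\lambda)^{-k}=\E[e^{-\lambda U}].
\]
Put $T_n=-n\log(1-\Er)\ge0$. Then $e^{-\lambda T_n}=(1-\Er)^{\lambda n}$ lies between the powers with exponents $\lceil\lambda n\rceil$ and $\lfloor\lambda n\rfloor$, so $\E_n[e^{-\lambda T_n}]$ has the same limit. By the continuity theorem, the law of $T_n$ under $\P_n$ converges to that of $U$. Since $U$ has a continuous distribution function and $-n\log(1-u/n)\to u$, for every $u\in\R$ we obtain
\[
R_n(u/n)=\P_n\big(T_n\le-n\log(1-u/n)\big)\to\P(U\le u).
\]
Pointwise convergence of distribution functions to a continuous distribution function is uniform, which proves \eqref{eq:uniform}. For $\varepsilon\ge\delta/n$, dividing by $\P(U\le n\varepsilon)\ge\P(U\le\delta)>0$ gives \eqref{eq:main} uniformly.
\end{proof}

\subsection{The restrictions in Theorem \ref{thm:main}(ii) cannot be removed}
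\label{app:limits}

This subsection is not used in the proofs above. It shows that \eqref{eq:main} is false for arbitrary sequences $\varepsilon_n$ and $\rho_n$ with $n\rho_n\to\infty$.

\begin{proposition}
(a) For each fixed $\rho\in(0,1)$ other than $1/2$, there is a sequence $\varepsilon_n>0$ along which \eqref{eq:main} fails.
(b) If $\rho=1/(1+n^{3/4})$, then $n\rho\to\infty$, but $R_n(\varepsilon^*)\to1$ while $\P(U\le n\varepsilon^*)\to1/2$.
\end{proposition}

\begin{proof}
Mills' ratio $M(x)=(1-\Phi(x))/\varphi(x)=\int_0^\infty e^{-xs-s^2/2}\,ds$ is decreasing on $\R$ and tends to $0$ at $+\infty$. By \eqref{eq:posterior}, the density of $\Er$ under $\P_n$ at $t=1-\Phi(x)\in(0,1)$ is $\varphi(x)^{k-1}(1-t)^n/I_n$. The density of $U/n$ is proportional to $t^{k-1}e^{-nt}$. The ratio of the first density to the second is therefore
\[
L(t)=C_{n,k}\,M(x)^{1-k}\big((1-t)e^{t}\big)^n
\]
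for a constant $C_{n,k}>0$.

(a) Fix $n$ and let $t\downarrow0$, so that $x\to+\infty$. Then $L(t)\to\infty$ if $k>1$, and $L(t)\to0$ if $k<1$. The quotient $R_n(\varepsilon)/\P(U\le n\varepsilon)$ is an average of $L$ over $(0,\varepsilon)$, so it lies outside $[1/2,2]$ for a sufficiently small $\varepsilon=\varepsilon_n$.

(b) Here $k=n^{3/4}$ and $\varepsilon^*=k/n$. For $n\ge2$, the factor $M(x)^{1-k}$ decreases in $t$, so $(\log L)'(t)\le-nt/(1-t)\le-nt$. By the central limit theorem, $\P(U\le k)\to1/2$ and $\P(U\le k-\sqrt k)\to\Phi(-1)$. Put $t_0=(k-\sqrt k)/n$. Since $L$ is decreasing,
\[
1\ge R_n(t_0)\ge L(t_0)\,\P(U\le k-\sqrt k),
\]
so $L(t_0)$ is bounded as $n\to\infty$. As $k^{3/2}/n=n^{1/8}\to\infty$, we conclude that
\[
1-R_n(\varepsilon^*)\le L(\varepsilon^*)\le L(t_0)\,e^{-nt_0(\varepsilon^*-t_0)}=L(t_0)\,e^{-(k-\sqrt k)\sqrt k/n}\to0. \qedhere
\]
\end{proof}

\end{document}
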